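# A Direct Proof of Asymptotic Normality for Contour Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Deng et al. (2022) that the self-adapting parameter of contour stochastic gradient Langevin dynamics (CSGLD) is asymptotically normal. Stability follows from a *triangular structure* of the mean field, and normality from a *one-step contraction* of characteristic functions. No limit theorem for stochastic approximation and no martingale central limit theorem is used. Neither a fine partition nor a local initialization is needed. We hold the learning rate fixed, as the definitions of the centre and covariance require, and show that the conclusion can fail when it decays.

## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) (Welling & Teh, 2011) scales to large data sets but crosses energy barriers slowly. CSGLD (Deng et al., 2020) lowers the barriers using a weight vector $\theta$ that is learned during the run. Deng et al. (2022) let several chains share this vector and called the sampler ICSGLD. Their main result, Theorem 1, states that the rescaled error of $\theta$ is asymptotically Gaussian. Their comparison of many short chains with one long chain rests on it.

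Their proof has several layers. Local stability comes from perturbing a piecewise constant model. Regularity of Poisson's equation comes from Andrieu et al. (2005), an $L^2$ rate from Benveniste et al. (1990), and convergence of covariances from Chen et al. (2015). The Gaussian limit itself is imported from Pelletier (1998).

In this paper we argue directly. Beyond textbook probability and analysis, we use only Harris' ergodic theorem and uniqueness for the stationary Fokker–Planck equation. Neither concerns adaptive algorithms. There are three simplifications:

- In logarithmic coordinates, the normalized mean field of the ideal sampler has a bidiagonal Jacobian with negative diagonal. This gives stability on the whole parameter set, for any number of subregions.
- One scalar inequality gives the Gaussian limit. It needs only that the chain forgets its past, so no second Poisson equation or law of large numbers for covariances appears.
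- The same inequality gives convergence and removes the nonlinear remainder. No $L^2$ rate for the nonlinear iterates is needed.

The printed hypotheses of the theorem need corrections, which are listed in Remark 1.

## 2 Preliminaries

### 2.1 Stochastic gradient Langevin dynamics

The target is a probability density $\pi\propto e^{-U/\tau}$ on $\mathbb R^d$. A mini-batch $B$, drawn uniformly from a finite data set, gives an unbiased estimate $\widetilde U(x,B)$ of $U(x)$ that is $C^1$ in $x$. We absorb the usual factor $N/n$ into $\widetilde U$ and write
$$y=(x,B),\qquad \sigma^2=\sup_x\operatorname{Var}\widetilde U(x,B).$$
SGLD with learning rate $\epsilon$ moves $x$ to $x-\epsilon\nabla\widetilde U(y)+\sqrt{2\tau\epsilon}\,w$, where $w$ is standard Gaussian.

### 2.2 Contour stochastic gradient Langevin dynamics

Fix $\zeta>0$, $m\ge2$ and levels $\inf U<u_1<\dots<u_{m-1}$ with spacing $\Delta u$. Put $u_0=-\infty$ and $u_m=\infty$. Let $J(y)$ be the index $i$ with $u_{i-1}<\widetilde U(y)\le u_i$. For a positive probability vector $\theta\in\mathbb R^m$, define
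$$a_\theta(i)=1+\frac{\zeta\tau}{\Delta u}\log\frac{\theta(i)}{\theta((i-1)\vee1)},\qquad b_\theta(y)=a_\theta(J(y))\nabla\widetilde U(y),$$
$$H_i(\theta,y)=\theta(J(y))\big(1_{J(y)=i}-\theta(i)\big).$$
From a given $(x_0,\theta_0)$, with $Y_k=(x_k,B_k)$ and independent batches and Gaussians, the algorithm is
$$x_{k+1}=x_k-\epsilon b_{\theta_k}(Y_k)+\sqrt{2\tau\epsilon}\,w_{k+1},\qquad \theta_{k+1}=\theta_k+\omega_{k+1}H(\theta_k,Y_{k+1}).\tag{1}$$

For frozen $\theta$, the chain $Y_k$ has a kernel $\Pi_\theta$ and, by Lemma 3 below, an invariant law $\varpi_\theta$. The mean field and the stationary long-run covariance are
$$h(\theta)=\varpi_\theta H(\theta,\cdot),\qquad R(\theta)=\sum_{k\in\mathbb Z}\operatorname{Cov}_\theta\big(H(\theta,Y_k),H(\theta,Y_0)\big).$$
The Jacobian $Dh$ acts on the tangent space $\{v:\sum_iv(i)=0\}$. A matrix is *stable* if its eigenvalues have negative real parts.

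## 3 Contour dynamics in logarithmic coordinates

### 3.1 A parameter-free random field

Put $z(i)=\log(\theta(i)/\theta(1))$. Since $z(1)=0$, we regard $z$ as a point of $\mathbb R^{m-1}$. Write $\theta=\vartheta(z)$ for the inverse map, and index $a,b,\Pi,\varpi$ by $z$. The drift $b_z$ is affine in $z$.

The update (1) multiplies $\theta(i)$ by $1+\omega(1_{J=i}-\theta(J))$. Hence, while the iterates stay in a compact set,
$$z_k=z_{k-1}+\omega_kf(Y_k)+O(\omega_k^2),\qquad f_i=1_{J=i}-1_{J=1}\quad(2\le i\le m).\tag{2}$$
The field $f$ does not depend on the parameter. Let $\bar f(z)=\varpi_zf$. Differentiating $\vartheta$ gives
$$H(\vartheta(z),y)=D\vartheta(z)f(y),\qquad h(\vartheta(z))=D\vartheta(z)\bar f(z).\tag{3}$$

### 3.2 Related works

The update of $\theta$ in (1) is the linearized Wang–Landau rule. Fort et al. (2015) prove its asymptotic normality for uniformly ergodic Metropolis kernels, whose mean field is explicit. Song et al. (2014) compare population and single-chain versions of a related sampler.

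The closest general result is that of Fort (2015), which takes stability and convergence as hypotheses. It uses two Poisson equations and a central limit theorem for martingale arrays. We keep its splitting into a linear process and a remainder, as well as the Poisson corrector of Benveniste et al. (1990), which Deng et al. also use. Borkar et al. (2021) develop an ODE approach, and Kong & Srikant (2026) obtain finite-sample Wasserstein bounds. We do not pursue rates.

Recursions for characteristic functions appear in Fabian (1968); see also Renlund (2011). We measure the error in a Fourier distance of the kind introduced by Gabetta et al. (1995), which Katriel (2018) applied to discounted sums. Our conditioning argument is that of Rényi (1958). Entropy comparisons of Langevin paths are familiar from Dalalyan (2017), and the perturbation identity for invariant laws goes back to Schweitzer (1968).

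## 4 Convergence properties

Assumptions A1–A5 are stated in Section B.1. They involve a compact set $\Theta$ of positive probability vectors, and
$$\mathcal E=\{\theta_k\in\Theta\text{ for all }k\},\qquad \xi=\lim_k\frac{\omega_k^{1/2}-\omega_{k+1}^{1/2}}{\omega_k^{3/2}}.$$
For $\omega_k=a/(k^\alpha+b)$, we have $\xi=0$ if $\frac12<\alpha<1$ and $\xi=1/(2a)$ if $\alpha=1$. Let $\mathcal K$ be the convex hull of $\vartheta^{-1}(\Theta)$.

### 4.1 Stability of the mean-field system

**Lemma 1 (Stability).** *Assume A1–A4 and let $\epsilon+\sigma$ be small enough. There are an inner product $\langle\cdot,\cdot\rangle_*$, a point $z_\star\in\mathcal K$ and $c_0>0$ such that*
$$\langle\bar f(z),z-z_\star\rangle_*\le-c_0|z-z_\star|_*^2\qquad(z\in\mathcal K).$$
*If $\bar f(z_\star)=0$, then $D\bar f(z_\star)$ is stable.*

After a Poisson correction the noise in (2) is summable, which gives the next result.

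**Lemma 2 (Convergence).** *If A5 also holds, then $\bar f(z_\star)=0$ and $z_k\to z_\star$ almost surely on $\mathcal E$.*

### 4.2 Asymptotic normality

Near $z_\star$, the rescaled error follows a linear recursion driven by martingale differences. That recursion contracts a Fourier distance and almost preserves one Gaussian law. Section C turns this into a proof of the main theorem.

**Theorem 1 (Asymptotic normality).** *Assume A1–A5 and let $\epsilon+\sigma$ be small enough. Then $h$ has exactly one zero $\widehat\theta_\star$ in $\Theta$, and $Dh(\widehat\theta_\star)$ is stable. Put $h_\star=Dh(\widehat\theta_\star)+\xi I$. If $h_\star$ is stable, which is automatic when $\xi=0$, then under $\mathbb P(\cdot\mid\mathcal E)$*
$$\omega_k^{-1/2}(\theta_k-\widehat\theta_\star)\Rightarrow\mathcal N(0,\Sigma),\qquad \Sigma=\int_0^\infty e^{th_\star}R(\widehat\theta_\star)e^{th_\star^\top}dt.$$

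**Remark 1 (Comparison with the printed statement).**

- Deng et al. define $h$, $R$ and $\widehat\theta_\star$ through the chain with a fixed learning rate, but their A5 also asks that $\epsilon_k\to0$. We fix $\epsilon$. Section 5 shows that the other reading is untenable. We also correct the reversed sign in their A3.
- Small $\epsilon$ and small energy noise are the regime of their Lemma 3. That lemma also requires large $m$ and $\theta$ near the equilibrium, and we need neither.
- The limit $\xi$, the shift $\xi I$ and the stability requirement come from their Lemma 8 and their proof of the theorem.
- Their compactness assumption is the case $\mathbb P(\mathcal E)=1$, in which the conditioning disappears.
- Their estimate of the bias of $\widehat\theta_\star$ is a separate assertion, which we neither use nor reprove.

### 4.3 The gain from interacting chains

**Corollary 1.** *Let $P$ chains with independent batches and Gaussians share $\theta_k$, and average $H$ over the chains in (1). Then Theorem 1 holds with covariance $\Sigma/P$.*

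For $\omega_k=a/(k^\alpha+b)$, one chain run for $kP$ steps therefore has an asymptotic covariance larger by the factor $\lim_kP\omega_{kP}/\omega_k=P^{1-\alpha}$.

## 5 An example with vanishing learning rates

A decaying learning rate keeps the chain in one subregion for longer and longer. The fluctuations of $\theta_k$ can then exceed the scale $\sqrt{\omega_k}$.

**Proposition 1.** *Take $d=1$, $m=2$ and $U(x)=x^2/2$, with exact energies and gradients. Use $\epsilon_k=(k+1)^{-1/2}$ and $\omega_k=(k+1)^{-3/4}$. If $\Theta$ satisfies A1 and A3, there is no $\theta$ for which $\omega_k^{-1/2}(\theta_k-\theta)$ is tight under $\mathbb P(\cdot\mid\mathcal E)$.*

These sequences satisfy the printed A5, so for them the printed theorem can hold only vacuously.

## 6 Conclusion

Asymptotic normality of CSGLD reduces to a triangular Jacobian, one Poisson equation and a scalar contraction. The argument covers any number of subregions, needs no initialization near the equilibrium, and applies equally to interacting chains.

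---

# Supplementary material

Section A collects the tools. Section B proves Lemmas 1 and 2, Section C proves Theorem 1 and Corollary 1, and Section D proves Proposition 1.

## A Preliminaries

### A.1 Two classical theorems

**Harris' theorem** (Douc et al., 2018, Chapter 18; see also Hairer & Mattingly, 2008). Let a Markov kernel $Q$ satisfy $QW\le\gamma W+C_0$, with $W\ge1$ and $\gamma<1$. Suppose that for each $r$ there is $\eta_r>0$ such that $\sup_D|Q(y,D)-Q(y',D)|\le1-\eta_r$ whenever $W(y),W(y')\le r$. Then $Q$ has a unique invariant law $\varpi$. Moreover $\varpi W\le C$, and $|Q^k\phi-\varpi\phi|\le Ce^{-ck}W$ for $|\phi|\le W$. The constants $c,C>0$ depend only on $\gamma$, $C_0$ and $(\eta_r)$.

**Fokker–Planck uniqueness** (Bogachev et al., 2015, Section 4.1). If $b$ is Borel and $|b(x)|\le C(1+|x|)$, at most one probability measure $\mu$ satisfies
$$\int(\tau\Delta\phi-\langle b,\nabla\phi\rangle)\,d\mu=0\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^d).\tag{4}$$

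### A.2 Two elementary facts

If $\omega_k\to0$, $\sum\omega_k=\infty$ and $c>0$, then
$$0\le d_k\le(1-c\omega_k)d_{k-1}+o(\omega_k)\quad\Longrightarrow\quad d_k\to0.\tag{5}$$
Indeed, for each $\eta>0$ we eventually have $(d_k-\eta)^+\le(1-c\omega_k)(d_{k-1}-\eta)^+$.

Next, consider the recursion $x_{i+1}=x_i-\epsilon_ib_i+\sqrt{2\tau\epsilon_i}\,w_{i+1}$ and a second one with drifts $b_i'$. They have the same initial law and batch distribution, and the drifts are functions of the path so far. By the chain rule, the relative entropy of the first path law with respect to the second is
$$\frac1{4\tau}\sum_i\epsilon_i\,\mathbb E|b_i-b_i'|^2,\tag{6}$$
where the expectation is under the first law.

## B Stability and convergence analysis

### B.1 Assumptions

Let $V=1+|x|^2$, and let $J_U(x)$ be the index of the exact energy $U(x)$.

**A1 (Compactness).** $\Theta$ is a compact set of positive probability vectors, and $\mathbb P(\mathcal E)>0$.

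**A2 (Smoothness).** $\nabla U$ is Lipschitz.

**A3 (Dissipativity).** There are $\tilde m>0$ and $\tilde b$ such that $\langle a_\theta(J_U(x))\nabla U(x),x\rangle\ge\tilde m|x|^2-\tilde b$ for all $x$ and all $\theta\in\Theta$.

**A4 (Gradient noise).** $\mathbb E_B\nabla\widetilde U=\nabla U$ and $\mathbb E_B|\nabla\widetilde U-\nabla U|^2\le CV$.

**A5 (Step sizes).** The learning rate $\epsilon$ is fixed. The $\omega_k$ are positive and non-increasing, $\sum\omega_k=\infty$, $\sum\omega_k^2<\infty$, and the limit $\xi$ exists and is finite.

There are finitely many batches, so A2 and A4 give $|\nabla\widetilde U|\le\kappa V^{1/2}$. The same $\kappa$ serves all larger batch sizes, because a batch average is an average over sub-batches. The threshold for $\epsilon+\sigma$ will depend only on $\kappa,U,\Theta,\zeta,\tau$ and the levels. Through Section B.3, the same is true of the positive constants $c,C$.

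Since $a_z$ is affine in $z$, A3 extends to $\mathcal K$. With other constants, it extends to a compact convex neighbourhood $\mathcal K^+$ of $\mathcal K$. For $z,z'\in\mathcal K^+$ and $\sigma\le1$,
$$|b_z|\le CV^{1/2},\qquad|b_{z'}-b_z|\le C|z'-z|V^{1/2},\qquad\mathbb E_B\langle b_z,x\rangle\ge c|x|^2-C.\tag{7}$$
Only the last bound needs comment. By A3, $|\langle\nabla U,x\rangle|\ge c|x|^2$ for large $|x|$, so integration along rays gives $|U(x)|\to\infty$. Chebyshev's inequality then gives $\mathbb P_B(J\ne J_U)\to0$ as $|x|\to\infty$. Thus replacing $J_U$ by $J$ changes the expectation by $o(|x|^2)$.

### B.2 Estimates for the frozen chain

**Lemma 3.** *For small $\epsilon$ and $z,z'\in\mathcal K^+$, the kernel $\Pi_z$ has a unique invariant law $\varpi_z$, with $\varpi_zV^4\le C$. Let $|\phi|\le V^p$ with $p\in\{1,2\}$. Then:*

1. $|\Pi_z^k\phi-\varpi_z\phi|\le Ce^{-c\epsilon k}V^p$.
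2. $|\Pi_{z'}\phi-\Pi_z\phi|\le C|z'-z|V^{p+1}$.
3. *The map $z\mapsto\varpi_z\phi$ is $C$-Lipschitz. If $p=1$, it is differentiable, with first-order Taylor remainder at most $C|z'-z|^2$.*
4. *The function $g_z=\sum_{k\ge0}(\Pi_z^kf-\bar f(z))$ solves $g_z-\Pi_zg_z=f-\bar f(z)$. It satisfies $|g_z|\le C_\epsilon V$ and $|g_{z'}-g_z|\le C_\epsilon|z'-z|V^2$, where $C_\epsilon$ may depend on $\epsilon$.*

**Proof.** *Mixing.* For $q\in\{1,2,3,4\}$, the Hessian of $V^q$ is $O(V^{q-1})$. Taylor's formula gives
$$\Pi_zV^q\le V^q-2q\epsilon V^{q-1}\langle b_z,x\rangle+C(\epsilon^2V^q+\epsilon V^{q-1}).\tag{8}$$
By (7), the right side is at most $(1+C\epsilon)V^q$, and its average over $B$ is at most $(1-c\epsilon)V^q+C\epsilon$. Every step after the first uses a fresh batch, so
$$\Pi_z^jV^q\le(1+C\epsilon)(1-c\epsilon)^{j-1}V^q+C.\tag{9}$$
Hence $Q=\Pi_z^\ell$, with $\ell=\lceil1/\epsilon\rceil$, satisfies Harris' drift condition uniformly in small $\epsilon$.

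Start at $y=(x,B)$ and run $\ell$ steps with the constant drift $x/(\epsilon\ell)$. The final law $\lambda$ does not depend on $y$. By (6), $\mathrm{KL}(\lambda\,\|\,Q(y,\cdot))\le CV(x)$. So, for every set $D$,
$$\lambda(D)\log\frac1{Q(y,D)}\le CV(x)+\log2.$$
One of $D$ and $D^c$ has $\lambda$-measure at least $\frac12$. That set has $Q(y,\cdot)$-measure at least $\frac14e^{-2Cr}$ for all $y$ with $V\le r$. Harris' theorem with $W=V^q$, together with (9), gives the invariant law, its moment bound and part 1.

*Dependence on $z$.* Let $j\le\ell$, $z_s=z+s(z'-z)$ and $\beta_i=(b_{z'}-b_z)(Y_i)$. The density of a $j$-step path is a product of Gaussian densities whose means are affine in $s$. Its logarithm has first derivative $S$ and second derivative $-S'$, where
$$S=-\sqrt{\frac\epsilon{2\tau}}\sum_{i<j}\langle\beta_i,w_{i+1}\rangle,\qquad S'=\frac\epsilon{2\tau}\sum_{i<j}|\beta_i|^2.$$
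Gaussian tails justify differentiating under the integral. The first two derivatives of $\Pi_{z_s}^j\phi$ are therefore $\mathbb E[\phi(Y_j)S]$ and $\mathbb E[\phi(Y_j)(S^2-S')]$. Burkholder's inequality, (7) and (9) give $\|S\|_4^2+\|S'\|_2\le C|z'-z|^2V$ and $\|\phi(Y_j)\|_2\le CV^p$. By Cauchy–Schwarz,
$$|\partial_s^r\Pi_{z_s}^j\phi|\le C|z'-z|^rV^{p+1}\qquad(r=1,2).\tag{10}$$
This contains part 2.

For $j\in\{1,\ell\}$, put $G_z\phi=\sum_{k\ge0}(\Pi_z^{jk}\phi-\varpi_z\phi)$. Since $(I-\Pi_z^j)G_z\phi=\phi-\varpi_z\phi$,
$$(\Pi_{z'}^j-\Pi_z^j)G_z\phi=\phi-\varpi_z\phi-(I-\Pi_{z'}^j)G_z\phi.\tag{11}$$

Take $j=\ell$, so that $|G_z\phi|\le CV^p$. Integrating (11) gives
$$\varpi_{z'}\phi-\varpi_z\phi=\varpi_{z'}(\Pi_{z'}^\ell-\Pi_z^\ell)G_z\phi,$$
and (10) gives the Lipschitz bound. If $p=1$, the integrand is at most $C|z'-z|V^2$. The Lipschitz bound for $p=2$ then lets us replace $\varpi_{z'}$ by $\varpi_z$ on the right, with error $C|z'-z|^2$. By (10), linearizing $\Pi_{z'}^\ell-\Pi_z^\ell$ costs the same. This proves part 3.

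Finally, take $j=1$ and $\phi=f$, and apply $G_{z'}$ to (11). Since $\varpi_zg_z=0$,
$$g_{z'}-g_z=G_{z'}(\Pi_{z'}-\Pi_z)g_z-(\varpi_{z'}-\varpi_z)g_z.$$
Parts 1–3 now give part 4. ∎

### B.3 Stability via the triangular structure

**Proof of Lemma 1.** Put $p_i(z)=\varpi_z(J=i)$ and $F=\bar f/p_1$, so that $F_i=p_i/p_1-1$. We claim that, for small $\epsilon+\sigma$, we have $p_1>0$ on $\mathcal K$ and
$$\langle DF(z)v,v\rangle_*\le-c_1|v|_*^2\qquad(z\in\mathcal K,\ v\in\mathbb R^{m-1})\tag{12}$$
for some inner product and some $c_1>0$.

The claim implies the lemma. Let $\mathrm{pr}$ be the projection onto $\mathcal K$ in this inner product. By Brouwer's theorem, $z\mapsto\mathrm{pr}(z+F(z))$ has a fixed point $z_\star$. It satisfies $\langle F(z_\star),z-z_\star\rangle_*\le0$ on $\mathcal K$. Integrating (12) from $z_\star$ to $z$ and multiplying by $p_1(z)$ gives the stated inequality. If $\bar f(z_\star)=0$, then $D\bar f(z_\star)=p_1(z_\star)DF(z_\star)$ is stable.

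To prove the claim, take any sequence of samplers with $\epsilon+\sigma\to0$. It suffices to verify the claim eventually along a subsequence. Choose one along which each function $x\mapsto\mathbb P_B(J=i)$ has a weak-* limit $\chi_i$ in $L^\infty$. By Chebyshev's inequality, almost everywhere, $\chi_i=0$ outside $\{u_{i-1}\le U\le u_i\}$ and $\chi_i=1$ on $\{u_{i-1}<U<u_i\}$. The latter open set is nonempty, since $\inf U<u_1$ and $\sup U=\infty$.

*Step 1: the limiting law.* Fix $z\in\mathcal K^+$. Let $\Lambda_z$ be the continuous function with slope $a_z(i)$ on $(u_{i-1},u_i)$ and $\Lambda_z(u_1)=u_1$. Put $L_z=\Lambda_z\circ U$. Integrating A3 along rays gives $L_z\ge c|x|^2-C$. We show that the density $\rho$ of $x$ under $\varpi_z$ converges in $L^1$ to the normalization of $e^{-L_z/\tau}$.

The laws $\rho$ are tight by Lemma 3. Consider a subsequence with weak limit $\mu$. Compare $j=\lceil t/\epsilon\rceil$ stationary steps with $j$ steps of zero drift. Formula (6) and Pinsker's inequality give
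$$\|\rho-\rho*\mathcal N(0,2\tau\epsilon jI)\|_1\le C\sqrt{\epsilon j}.$$
For fixed $t>0$, the convolutions converge pointwise, and hence in $L^1$ by Scheffé's lemma. As $t$ is arbitrary, the densities $\rho$ are Cauchy in $L^1$. So $\rho\to\mu$ in $L^1$.

For $\phi\in C_c^\infty$, stationarity and Taylor's formula give
$$\int(\tau\Delta\phi-\langle\mathbb E_Bb_z,\nabla\phi\rangle)\rho\,dx=O(\sqrt\epsilon).$$
Now $\mathbb E_Bb_z=\nabla\mathbb E_B\Lambda_z(\widetilde U)$ almost everywhere, and $|\mathbb E_B\Lambda_z(\widetilde U)-L_z|\le C\sigma$. On each ball these gradients are uniformly bounded, so they converge weak-* to $\nabla L_z$. Thus $\mu$ solves (4) with $b=\nabla L_z$. So does the normalization of $e^{-L_z/\tau}$, by integration by parts. Uniqueness identifies the two.

*Step 2: the limiting Jacobian.* By Step 1, $p_i\to q_i/\sum_jq_j$ on $\mathcal K^+$, where $q_i(z)=\int\chi_ie^{-L_z/\tau}dx$ is positive and smooth. By Lemma 3(3), the convergence is uniform, and difference quotients of step $t$ approximate $\nabla p_i$ within $Ct$. The gradients therefore converge uniformly on $\mathcal K$. So $p_1>0$ eventually, and $DF\to DF^0$ uniformly on $\mathcal K$, where $F_i^0=q_i/q_1-1$.

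The number $q_1$ does not depend on $z$. For $i\ge2$,
$$q_i(z)=\int\chi_i\,e^{-U/\tau}\,e^{-\zeta[(1-s_i)z(i-1)+s_iz(i)]}\,dx,\qquad s_i=\frac{U-u_{i-1}}{\Delta u}.$$
Here $s_i\ge0$ wherever $\chi_i>0$, and $s_i\chi_i>0$ on a set of positive measure. Hence $DF^0$ is *lower bidiagonal with negative diagonal*. On $\mathcal K$, let its diagonal entries be at most $-3c_1<0$ and its other entries at most $C_1$ in size. With $\langle v,v'\rangle_*=\sum_i\eta^{2i}v(i)v'(i)$,
$$\langle DF^0v,v\rangle_*\le(-3c_1+C_1\eta)|v|_*^2.$$
Choose $\eta>0$ with $C_1\eta\le c_1$. Uniform convergence gives (12). ∎

### B.4 Convergence of the self-adapting parameters

From now on constants may depend on the whole algorithm, including $\epsilon$. By A5,
$$\sqrt{\omega_{k-1}/\omega_k}=1+\xi\omega_k+o(\omega_k),\qquad\omega_{k-1}-\omega_k=O(\omega_k^2).\tag{13}$$

We modify the process outside $\mathcal E$. From the first step at which $\theta_k$ would leave $\Theta$, use the update $z_k=z_{k-1}+\min(\omega_k,1)(z_\star-z_{k-1})$ forever. Then $z_k\in\mathcal K$ and $|z_k-z_{k-1}|\le C\omega_k$ always, and $z_k\to z_\star$ outside $\mathcal E$.

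Let $\mathcal F_k$ be generated by $Y_0,\dots,Y_k$, and let $V_k=V(x_k)$. In (8), replace $b_{z_k}$ by $b_{z_{k-1}}$ using (7). Since $B_k$ is independent of $(z_{k-1},x_k)$, we get $\mathbb EV_{k+1}^4\le(1-c\epsilon+C\omega_k)\mathbb EV_k^4+C$. Therefore
$$\sup_k\mathbb EV_k^4<\infty.\tag{14}$$

Define
$$e_k=g_{z_{k-1}}(Y_k)-\Pi_{z_{k-1}}g_{z_{k-1}}(Y_{k-1}),\qquad v_k=z_k-z_\star+\omega_k\Pi_{z_k}g_{z_k}(Y_k).$$
The $e_k$ are martingale differences bounded in $L^4$, and $v_k=z_k-z_\star+O(\omega_kV_k)$. On $\mathcal E$, (2) and Poisson's equation give
$$v_k=z_{k-1}-z_\star+\omega_k\big(\bar f(z_k)+g_{z_k}(Y_k)\big)+O(\omega_k^2).$$
Replace $z_k$ by $z_{k-1}$ on the right using Lemma 3, and apply (13). The errors are $O(\omega_k^2(V_k^2+V_{k-1}))$, so on $\mathcal E$
$$v_k=v_{k-1}+\omega_k\big(\bar f(z_{k-1})+e_k\big)+r_k,\qquad\mathbb E[|r_k|1_{\mathcal E}]\le C\omega_k^2.\tag{15}$$

**Proof of Lemma 2.** Since $\sum\omega_k^2<\infty$, almost surely on $\mathcal E$ the series $\sum(\omega_ke_k+r_k)$ converges and $\omega_kV_k\to0$. Put $\bar v_k=v_k+\sum_{j>k}(\omega_je_j+r_j)$. Then
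$$\bar v_k=\bar v_{k-1}+\omega_k\bar f(z_{k-1}),\qquad\bar v_k=z_k-z_\star+o(1).$$
Lemma 1 gives $|\bar v_k|_*^2\le(1-2c_0\omega_k)|\bar v_{k-1}|_*^2+o(\omega_k)$. By (5), $\bar v_k\to0$, so $z_k\to z_\star$. The series $\sum\omega_k\bar f(z_{k-1})$ also converges, because it telescopes. Since $\sum\omega_k=\infty$ and $\mathbb P(\mathcal E)>0$, this forces $\bar f(z_\star)=0$. ∎

## C Gaussian approximation

### C.1 Preliminary: a contraction for characteristic functions

**Lemma 4.** *Let $M$ be stable, $\omega_k\to0$ and $\sum\omega_k=\infty$. Let $e_k$ be martingale differences for a filtration $(\mathcal F_k)$, bounded in $L^3$. Suppose that, for a deterministic matrix $\Gamma$,*
$$\lim_{j\to\infty}\limsup_{k\to\infty}\mathbb E\big|\mathbb E[e_{k+j}e_{k+j}^\top\mid\mathcal F_k]-\Gamma\big|=0.\tag{16}$$
*Let $Z_0\in L^2(\mathcal F_0)$ and $Z_k=(I+\omega_kM)Z_{k-1}+\sqrt{\omega_k}\,e_k$. Then $Z_k$ is bounded in $L^2$. Conditionally on any event in $\mathcal F_\infty$ of positive probability,*
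$$Z_k\Rightarrow\mathcal N(0,\Sigma_0),\qquad\Sigma_0=\int_0^\infty e^{tM}\Gamma e^{tM^\top}dt.$$

**Proof.** Choose coordinates in which the inner product $\int_0^\infty\langle e^{tM}v,e^{tM}v'\rangle dt$ is Euclidean. Then $\|I+\omega_kM\|\le1-c\omega_k$ for large $k$. Orthogonality gives $\mathbb E|Z_k|^2\le(1-c\omega_k)\mathbb E|Z_{k-1}|^2+C\omega_k$, so $Z_k$ is bounded in $L^2$. It follows that $Z_{k-1}-Z_{k-j}\to0$ in $L^2$ for each fixed $j$.

Fix $r>0$. Uniformly in $|t|\le r$,
$$\mathbb E\big[e^{\mathrm i\langle t,Z_{k-1}\rangle}(e_ke_k^\top-\Gamma)\big]\to0.\tag{17}$$
Indeed, by Hölder's inequality, replacing $Z_{k-1}$ by $Z_{k-j}$ costs $o(1)$. Then condition on $\mathcal F_{k-j}$ and use (16).

Put $\varphi_k(t)=\mathbb Ee^{\mathrm i\langle t,Z_k\rangle}$ and $t_k=(I+\omega_kM^\top)t$. Expand $e^{\mathrm i\sqrt{\omega_k}\langle t,e_k\rangle}$ to second order. The linear term has conditional mean zero, (17) handles the quadratic term, and the remainder has mean $O(\omega_k^{3/2}|t|^3)$. So, uniformly in $|t|\le r$,
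$$\varphi_k(t)=\big(1-\tfrac12\omega_kt^\top\Gamma t\big)\varphi_{k-1}(t_k)+o(\omega_k)|t|.$$
Because $M\Sigma_0+\Sigma_0M^\top=-\Gamma$, the same relation holds with $\psi(t)=e^{-t^\top\Sigma_0t/2}$ in place of both $\varphi_k$ and $\varphi_{k-1}$. By (16), $\Gamma$ is positive semidefinite, so the prefactor eventually lies in $[0,1]$. The distance
$$d_k=\sup_{0<|t|\le r}\frac{|\varphi_k(t)-\psi(t)|}{|t|}$$
is finite since $\mathbb E|Z_k|<\infty$. Subtracting the two relations and using $|t_k|\le(1-c\omega_k)|t|$ gives
$$d_k\le(1-c\omega_k)d_{k-1}+o(\omega_k).$$
By (5), $d_k\to0$. Lévy's continuity theorem gives the unconditional limit.

Conditioning on an event in $\mathcal F_i$ preserves the hypotheses from time $i$ on, and hence preserves the limit. Every event in $\mathcal F_\infty$ is approximated in probability by such events. ∎

### C.2 Proof of Theorem 1

By Lemmas 1 and 2 and (3), $\widehat\theta_\star=\vartheta(z_\star)$ lies in the closed set $\Theta$ and is the only zero of $h$ there. Put $A=D\bar f(z_\star)$ and $T=D\vartheta(z_\star)$. The map $T$ is an isomorphism onto the tangent space, and $Dh(\widehat\theta_\star)=TAT^{-1}$ is stable. The matrix $M=A+\xi I$ is similar to $h_\star$, so it is stable too. A subscript $\star$ below means $z=z_\star$.

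*Step 1: the noise satisfies (16).* We have $\mathbb E[e_{k+1}e_{k+1}^\top\mid\mathcal F_k]=\Gamma_{z_k}(Y_k)$, where
$$\Gamma_z=\Pi_z(g_zg_z^\top)-(\Pi_zg_z)(\Pi_zg_z)^\top.$$
Lemma 3 gives $|\Gamma_\star|\le CV^2$ and $|\Gamma_z-\Gamma_\star|\le C|z-z_\star|V^3$. Since $z_k\to z_\star$ boundedly and almost surely, (14) and Hölder's inequality give $\mathbb E[|z_k-z_\star|V_k^3]\to0$. We may therefore replace $\Gamma_{z_k}$ by $\Gamma_\star$.

For fixed $j$, telescoping gives
$$\mathbb E[\Gamma_\star(Y_{k+j})\mid\mathcal F_k]-\Pi_\star^j\Gamma_\star(Y_k)=\sum_{i=0}^{j-1}\mathbb E\big[(\Pi_{z_{k+i}}-\Pi_\star)\Pi_\star^{j-1-i}\Gamma_\star(Y_{k+i})\mid\mathcal F_k\big].$$
By Lemma 3(2), this also tends to zero in $L^1$. By Lemma 3(1), $\mathbb E|\Pi_\star^j\Gamma_\star(Y_k)-\varpi_\star\Gamma_\star|\le Ce^{-c\epsilon j}$. Hence (16) holds with $\Gamma=\varpi_\star\Gamma_\star$.

Since $\Pi_\star g_\star=g_\star-f$,
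$$\Gamma=\varpi_\star(fg_\star^\top+g_\star f^\top-ff^\top)=\sum_{k\in\mathbb Z}\operatorname{Cov}_\star(f(Y_k),f(Y_0)).$$
By (3), $T\Gamma T^\top=R(\widehat\theta_\star)$.

*Step 2: the nonlinear remainder vanishes.* Let $Z_k$ be the process of Lemma 4 with $Z_0=0$, and put $\widehat Z_k=v_k/\sqrt{\omega_k}$. By Lemma 3(3), $\bar f(z)=A(z)(z-z_\star)$ for bounded matrices $A(z)$ that tend to $A$ as $z\to z_\star$. On $\mathcal E$, (13) and (15) give
$$\widehat Z_k=\big(I+\omega_k(M+D_k)\big)\widehat Z_{k-1}+\sqrt{\omega_k}\,e_k+r_k',\qquad\mathbb E[|r_k'|1_{\mathcal E}]\le C\omega_k^{3/2}.$$
Here the random matrices $D_k$ are uniformly bounded and tend to zero almost surely. The noise cancels in $\Delta_k=\widehat Z_k-Z_k$:
$$\Delta_k=\big(I+\omega_k(M+D_k)\big)\Delta_{k-1}+\omega_kD_kZ_{k-1}+r_k'.$$

Use the norm and the constant $c$ from the proof of Lemma 4. Let $\mathcal E_j=\mathcal E\cap\{\sup_{k\ge j}\|D_k\|\le c/2\}$ and $d_k=\mathbb E[|\Delta_k|1_{\mathcal E_j}]$. For large $k$,
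$$d_k\le(1-\tfrac c2\omega_k)d_{k-1}+\omega_k\big(\mathbb E\|D_k\|^2\,\mathbb E|Z_{k-1}|^2\big)^{1/2}+C\omega_k^{3/2}.$$
The last two terms are $o(\omega_k)$, so $d_k\to0$ by (5). The events $\mathcal E_j$ increase to $\mathcal E$ up to a null set. Hence $\Delta_k\to0$ in probability on $\mathcal E$.

*Step 3: return to $\theta$.* Under $\mathbb P(\cdot\mid\mathcal E)$, Lemma 4 now gives
$$\omega_k^{-1/2}(z_k-z_\star)=Z_k+\Delta_k+O(\sqrt{\omega_k}\,V_k)\Rightarrow\mathcal N(0,\Sigma_0).$$
The delta method for $\vartheta$ gives the theorem, since $T\Sigma_0T^\top=\Sigma$. ∎

### C.3 Proof of Corollary 1

Given the joint past, each chain moves according to $\Pi_{z_k}$, and (14) holds for each. Equation (2) holds with $f$ averaged over the chains. Averaging $e_k$ and the corrector in $v_k$ in the same way preserves (15). The chains' increments are conditionally independent, so
$$\mathbb E[e_{k+1}e_{k+1}^\top\mid\mathcal F_k]=P^{-2}\sum_{p=1}^P\Gamma_{z_k}(Y_k^{(p)}).$$
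Step 1 of Section C.2, applied to each summand, gives (16) with $\Gamma/P$. The rest of the proof is unchanged. ∎

## D More on the example

**Proof of Proposition 1.** Stop updating $\theta_k$ if it would leave $\Theta$. This changes nothing on $\mathcal E$, and (8) gives $\sup_k\mathbb EV_k<\infty$.

Fix $t\in(0,1)$. For large $k$, choose $k'<k$ with $s=\sum_{k'\le i<k}\epsilon_i\in[t,2t]$. By (6) and Pinsker's inequality, the law of $x_k$ is within $C\sqrt t$ in total variation of the law of $x_{k'}$ convolved with $\mathcal N(0,2\tau s)$. The latter has density at most $C/\sqrt t$. So $x_k$ lies within $t$ of a boundary point $\pm\sqrt{2u_1}$ with probability at most $C\sqrt t$.

Fix $K>0$ and let $j=\lceil K\omega_k^{-1/2}\rceil$. Since $j\epsilon_k\to0$, the moment bound and Doob's inequality give $\max_{i\le j}|x_{k+i}-x_k|\to0$ in probability. As $t$ was arbitrary, the index $J$ is constant during these steps with probability tending to one. When this happens on $\mathcal E$, (2) gives
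$$|z_{k+j}-z_k|=(K+o(1))\sqrt{\omega_k}.$$

Now $\omega_{k+j}\sim\omega_k$, and $\vartheta^{-1}$ is Lipschitz on $\Theta$. Tightness would give a constant $K_0$, independent of $K$, such that $|z_{k+j}-z_k|\le K_0\sqrt{\omega_k}$ with conditional probability at least $\frac12$ for all large $k$. Taking $K>K_0$ gives a contradiction. ∎
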